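# Exact Worst-Case Collapse Margin of Resistive DC Microgrids with Linear Converters and Time-Varying Constant Power Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— A DC microgrid with constant power loads (CPLs) can have a stable equilibrium and still collapse when its loads switch. We determine the exact network-independent voltage margin that prevents this. The cables are resistive, every bus has a capacitor, and the converters have a common reference and stable linear droop dynamics of finitely many types. The system starts unloaded, and each load varies arbitrarily between zero and its rating. Let τ be the least reference voltage at which the rated load has an equilibrium, and let Δ be the largest converter droop there. We give a formula for an index κ, depending only on the converter types, such that $u_{\rm ref}\ge\tau+\kappa\Delta$ excludes collapse in every network. No smaller constant does. The index is zero exactly when the converter admittances are Bernstein functions, and finite exactly when their real parts have a positive lower bound on the imaginary axis. For droop control with virtual inductance it is infinite: some small-signal stable networks collapse at an arbitrarily small fraction of their static load limit. Capacitor-current feedback or an RC damper reduces it to zero.

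*Index Terms*— DC microgrid, constant power load, voltage collapse, large-signal stability, virtual inductance, Bernstein function, Feynman–Kac formula.

## I. INTRODUCTION

Tightly regulated loads draw more current when their voltage falls. In a DC microgrid, this can remove the equilibrium or make it unstable. Liu, Su, Sun, Yuan and Han [1] treated both effects in a meshed resistive network. They first choose the reference voltage, by the Tarski fixed-point theorem, so that an equilibrium exists. They then choose a virtual inductance so that it is locally stable. An operator also needs to know whether the voltages survive when loads are switched, and neither step settles this.

The related literature falls into three groups. The first concerns existence. A sufficient condition is given in [2] and a necessary one in [3]. Monotone dynamics are used to decide existence in [4], and the feasible loads are completely characterized in [5].

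The second group gives small-signal conditions that can be checked device by device [6]–[8]. In particular, [8] uses passivity indices and improves them by capacitor-current feedback.

The third group concerns large signals. The passivity approach of [9] needs the resistive part of each load to dominate its constant power part. In [10], load capacitors are sized so that any network with ideal sources and inductive lines survives a single switching event. That condition is sufficient, and it applies only below a critical load size, about 47% of the static limit in the example given there. Regions of attraction of a given network are certified in [11]. For an AC test system, [12] shows numerically that periodic loads can cause failure far below the static limit. None of these works determines how much of the static limit a given converter controller can guarantee.

This leaves two questions.

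1) How far above the existence threshold must the reference voltage be, so that no load variation causes collapse in any network?
2) For which controllers is no margin needed, and for which is no margin enough?

We answer both for resistive cables, positive bus capacitances, linear unsaturated converters and an unloaded start. The contributions are the following.

- The worst transient voltage sag over all networks is computed exactly from the converter admittances, for any mixture of finitely many types (Theorem 1).
- The same index gives the least network-independent margin against collapse with CPLs (Theorem 2). Any margin above twice this value also gives stability and convergence (Theorem 4).
- The controllers with zero, finite and infinite index are characterized (Theorem 3). The controller of [1] has infinite index, and two local modifications make its index zero.

Section II collects notation and tools, and Section III gives the model. Section IV derives the margin. Section V treats stability and controller design. Section VI applies the results to the network of [1], and Section VII concludes. The longer proofs are in the appendices.

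## II. PRELIMINARIES AND NOTATION

**Definition 1.** For a Hermitian matrix, $A>0$ means positive definite. The symbols $\succ,\succeq,\preceq$ are entrywise, as are products and quotients of vectors. The vector of ones is $\mathbf 1$, the $a$th unit vector is $\mathbf e_a$, and $|r|=\sum_a r_a$ for $r\succeq0$. A Z-matrix has nonpositive off-diagonal entries.

**Definition 2.** Let $\mathcal M$ be the Banach algebra of finite signed measures on $[0,\infty)$, with convolution, unit $\delta$ and total variation norm. For $\pi\in\mathcal M$, the positive and negative parts are $\pi^\pm$ and the Laplace transform is $\hat\pi$. Thus

$$\|\pi\|=\hat\pi(0)+2\|\pi^-\|. \tag{1}$$

A proper rational function is *stable* if its poles have negative real part. It is then the transform of an atom at zero plus an exponentially decaying density.

**Lemma 1** [13]**.** Let $A$ be a symmetric irreducible Z-matrix. Its smallest eigenvalue has a positive eigenvector. If $\phi\succ0$ and $A\phi\succeq0$ is nonzero, then $A>0$ and $A^{-1}\succ0$.

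**Lemma 2.** *Tarski fixed-point theorem* [14]. An order-preserving map of a box $\{x:x_1\preceq x\preceq x_2\}$ into itself has a greatest fixed point.

**Lemma 3.** *Feynman–Kac formula* [15]. Let $X_t$ be a right-continuous Markov chain on a finite set, with generator $Q$, and let $V={\rm diag}\{V_j\}$. With $\mathbb E_j$ denoting expectation given $X_0=j$,

$$\big[e^{t(Q-V)}\big]_{jk}=\mathbb E_j\Big[e^{-\int_0^tV_{X_{t'}}dt'}\,1_{\{X_t=k\}}\Big].$$

**Lemma 4.** Let $\pi_g$ be a bounded sequence in $\mathcal M$, and let $\pi\in\mathcal M$. If $\hat\pi_g(s)\to\hat\pi(s)$ for every $s\ge0$, then $\liminf\|\pi_g^-\|\ge\|\pi^-\|$.

**Proof.** The functions $e^{-st}$, $s>0$, span a dense subspace of $C_0[0,\infty)$. Hence $\pi_g\to\pi$ in the weak-* topology, and $\liminf\|\pi_g\|\ge\|\pi\|$. Now use (1) and the convergence at $s=0$. ∎

## III. DC-MICROGRID MODEL AND CONTROL SCHEME

A *network* has $N$ buses joined by a connected graph of resistive cables, with Laplacian $Y$. Bus $j$ has voltage $u_j$, a capacitor $C_j>0$, and a CPL of rating $\bar P_j\ge0$, where $\bar P\ne0$. The capacitors may be arbitrarily small; in [1] those at the load buses are omitted. The *sag* is $x=u_{\rm ref}\mathbf 1-u$.

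Each bus of a nonempty set $\mathcal S$ also has a converter, with droop gain $k_j>0$ and type $a(j)\in\{1,\dots,p\}$. It injects the current $k_j^{-1}G_{a(j)}(s)x_j$. The normalized admittances $G_1,\dots,G_p$ are fixed real, stable, proper rational functions with $G_a(0)=1$, in minimal realizations. We write

$$G_a=\hat\nu_a,\qquad \nu_a=G_a(\infty)\,\delta+f_a(t)\,dt.$$

"Every network" means every size, topology and placement of types, and all values of the conductances, capacitances, droop gains and ratings.

For example, consider a buck converter $L_j\,d\tilde i_j/dt=V_jd_j-u_j$ with duty cycle

$$d_j=\frac{L_j}{bk_jV_j}\Big(u_{\rm ref}-u_j-k_j\tilde i_j-\beta b\,\dot u_j\Big)+\frac{u_j}{V_j},\qquad b>0,\ \beta\ge0. \tag{2}$$

Its normalized admittance is

$$G(s)=\frac{1+\beta bs}{1+bs}. \tag{3}$$

The case $\beta=0$ is the controller of [1], with virtual inductance $bk_j$. The term in $\beta$ is capacitor-current feedback, a known damping technique (see [8]). As in [1], saturation of the duty cycle is not modeled.

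Let $C={\rm diag}\{C_j\}$. Let $W$ be diagonal, with entries $1/k_j$ on $\mathcal S$ and zero elsewhere. Kirchhoff's current law gives

$$C\dot x+Yx+W(\nu*x)=i, \tag{4}$$

$$i=P(t)/u, \tag{5}$$

where $(\nu*x)_j=\nu_{a(j)}*x_j$ for $j\in\mathcal S$. Initially $x=0$ and the controllers are at rest. A measurable load $P(t)$ is *admissible* if $0\preceq P(t)\preceq\bar P$. It causes *collapse* if some voltage tends to zero in finite time.

## IV. COLLAPSE MARGIN OF DC MICROGRID

### A. Problem Formulation

By Lemma 1, $Z_0=(W+Y)^{-1}$ is entrywise positive. An equilibrium for a constant load $P$ is a vector $u\succ0$ with

$$u=u_{\rm ref}\mathbf 1-Z_0(P/u). \tag{6}$$

Let $\tau$ be the infimum of the reference voltages at which (6) is solvable for $P=\bar P$. Let $u^*$ be the greatest solution at $u_{\rm ref}=\tau$, which exists by Proposition 1 below. The largest converter droop there is

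$$\Delta=\max_{j\in\mathcal S}\,(\tau-u_j^*). \tag{7}$$

These quantities are static and do not depend on $C$ or the $G_a$. We seek the least $\mu\ge0$ such that $u_{\rm ref}\ge\tau+\mu\Delta$ excludes collapse for every network and every admissible load.

### B. Related Results

The conditions of [1] and [2] bound $\tau$, and [5] characterizes it. The next statement is essentially contained in [4], [5]. We include a proof by the fixed-point method of [1].

**Proposition 1.** The rated load has an equilibrium if and only if $u_{\rm ref}\ge\tau$. In that case each constant admissible $P$ has a greatest equilibrium $u^P$, and $u^P\succeq u^*+(u_{\rm ref}-\tau)\mathbf 1$.

**Proof.** Let $u'$ be a rated equilibrium at a reference $U\le u_{\rm ref}$. The right side of (6) is order preserving and maps the box with corners $u'+(u_{\rm ref}-U)\mathbf 1$ and $u_{\rm ref}\mathbf 1$ into itself. This remains true if the lower corner is replaced by its maximum with any solution of (6). So the fixed point of Lemma 2 dominates all solutions.

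It remains to show that $\tau$ is attained. Take rated equilibria at references tending to $\tau$. Their voltages and currents are bounded by (6), so a subsequence converges to $u,i\succeq0$ with $u_ji_j=\bar P_j$ and $(W+Y)u=\tau W\mathbf 1-i$. Loaded buses have $u_j>0$, and unloaded buses have $i_j=0$. If an unloaded bus had zero voltage, so would all its neighbors. By connectivity this is impossible. ∎

We also use a standard fact about the linear system (4). Let $h(t)$ be its impulse response matrix from $i$ to $x$, and put $Z^\pm_{jk}=\int_0^\infty h_{jk}^\pm\,dt$. If $h$ is integrable, then $Z^+=Z_0+Z^-$, and all currents $0\preceq i(t)\preceq I$ give

$$-Z^-I\preceq x(t)\preceq Z_0I+Z^-I. \tag{8}$$

The upper bound at bus $j$ is approached at time $T$, as $T\to\infty$, by

$$i_k(t)=I_k\,1_{\{h_{jk}(T-t)>0\}},\qquad0\le t\le T. \tag{9}$$

Thus $Z^-I$ is the amount by which switching can deepen the static sag.

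### C. The Exact Margin

For $r\in[0,\infty)^p$, define $q_r\in\mathcal M$ and its negative mass by

$$q_r=\exp\Big(\sum_ar_a(\delta-\nu_a)\Big),\qquad \hat q_r(s)=e^{\sum_ar_a(1-G_a(s))},\qquad\psi(r)=\|q_r^-\|. \tag{10}$$

Each $q_r$ has total mass one, $\psi$ is continuous, and $\psi(0)=0$.

**Definition 3.** The *undershoot index* of the types $G_1,\dots,G_p$ is

$$\kappa=\sup\sum_{l=1}^n\Big(e^{-|r^l|}-e^{-|r^{l+1}|}\Big)\psi(r^l)\in[0,\infty]. \tag{11}$$

The supremum is over all finite sequences $0\preceq r^1\preceq\dots\preceq r^n$, with $|r^{n+1}|=\infty$.

Each sum in (11) is the integral of a step function against $e^{-t}dt$. Therefore, for each type $a$ and each nondecreasing $\Psi$ with $\psi(r)\le\Psi(|r|)$,

$$\int_0^\infty e^{-t}\psi(t\mathbf e_a)\,dt\le\kappa\le\int_0^\infty e^{-t}\Psi(t)\,dt. \tag{12}$$

For a single type, take $r^l$ to be the first point at which $\psi$ reaches $l\eta$, and let $n$ grow and $\eta\to0$. Together with the upper bound in (12), this gives

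$$\kappa=\int_0^\infty e^{-t}\max_{0\le r\le t}\psi(r)\,dt. \tag{13}$$

For $I\succeq0$, write $\Delta(I)=\max_{j\in\mathcal S}(Z_0I)_j$. Call $c>0$ *stabilizing* if $cs+G_1(s)\ne0$ for ${\rm Re}\,s\ge0$, so that an isolated converter of type 1 with $C_jk_j=c$ is stable. Every large $c$ is stabilizing, since $G_1$ is bounded in that half-plane and has positive real part near zero.

**Theorem 1.**

1) If $\kappa<\infty$, then in every network $h$ is integrable and

$$Z^-I\preceq\kappa\,\Delta(I)\,\mathbf 1\qquad\text{for all }I\succeq0. \tag{14}$$

2) Let $0\le\mu<\kappa$ and let $c$ be stabilizing. There are a path network, with a converter and $C_jk_j=c$ at every bus, and a vector $I\succeq0$, such that $h$ is integrable and $(Z^-I)_1>\mu\Delta(I)$.

The proof is in Appendix A. The main result follows.

**Theorem 2.**

1) Let $\kappa<\infty$. In every network, if

$$u_{\rm ref}\ge\tau+\kappa\Delta, \tag{15}$$

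then for every admissible load the solution of (4)–(5) exists for all $t\ge0$, and

$$u^*+(u_{\rm ref}-\tau-\kappa\Delta)\mathbf 1\preceq u(t)\preceq(u_{\rm ref}+\kappa\Delta)\mathbf 1. \tag{16}$$

This remains true if $\tau$ and $u^*$ are replaced, here and in (7), by any reference voltage and any rated equilibrium at that reference.

2) For every $0\le\mu<\kappa$, there is a path network in which an admissible load causes collapse at $u_{\rm ref}=\tau+\mu\Delta$.

3) Let $\kappa=\infty$. For every $M\ge1$ and every stabilizing $c$, there is a path network, with a converter and $C_jk_j=c$ at every bus, in which an admissible load causes collapse at $u_{\rm ref}=M\tau$.

**Proof.** For 1), replace (5) by $i_j=P_j(t)/\max\{u_j,u_j^*\}$. The modified system is globally Lipschitz, so its solution exists for all time. Its currents lie between $0$ and $I=\bar P/u^*$, for which $Z_0I=\tau\mathbf 1-u^*$ and $\Delta(I)=\Delta$. Then (8) and (14) give (16). In particular $u(t)\succeq u^*$, so the modification is never active. Parts 2) and 3) are proved in Appendix B. ∎

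**Remark 1.** The loads that (6) can carry scale as $u_{\rm ref}^2$. Hence every network can safely use the fraction $(1+\kappa\Delta/\tau)^{-2}$ of its static load limit, and this is at least $(1+\kappa)^{-2}$. In part 3), collapse occurs at the fraction $M^{-2}$.

**Remark 2.** The constant is exact for the class of all networks. A particular network may need less. The extremal paths have stiff cables and geometrically growing converter ratings. Disturbances accumulate along them as in the string instability of vehicle platoons [16]. Since $c$ may be arbitrarily large in Theorem 1, no minimum capacitance per unit of converter rating improves (14).

## V. STABILITY ANALYSIS OF DC MICROGRID

### A. Converters with Zero, Finite and Infinite Index

Define

$$\sigma=\min_a\inf_{{\rm Re}\,s=0}{\rm Re}\,G_a(s)\le1,\qquad \ell=\max_a\int_0^\infty f_a^+(t)\,dt.$$

The first is a normalized passivity index, of the kind used in [8]. The second is the total further rise of a converter's normalized current after its initial jump, in response to a unit step of sag. Both are computed one type at a time.

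**Theorem 3.**

1) If $\ell<1/2$, then $\kappa\le\ell/(1-2\ell)$.
2) $\kappa=0$ if and only if $f_a\le0$ for every $a$.
3) $\kappa<\infty$ if and only if $\sigma>0$. In that case $1/\sigma-1\le2\kappa$.

**Proof.** Since $G_a(\infty)+\int f_a=1$,

$$\|q_r\|\le\exp\sum_ar_a\Big(1-G_a(\infty)+\int|f_a|\Big)\le e^{2\ell|r|}.$$

By (1), $\psi(r)\le(e^{2\ell|r|}-1)/2$. Now (12) gives 1) and the "if" part of 2).

As $t\to0$, we have $q_{t\mathbf e_a}=\delta+t(\delta-\nu_a)+O(t^2)$ in norm. Hence $\psi(t\mathbf e_a)=t\int f_a^++O(t^2)$. So $\kappa>0$ if some $f_a^+\ne0$, which completes 2).

For 3), let type $a$ attain $\sigma$. The norm of a measure bounds its transform on the imaginary axis, so $1+2\psi(t\mathbf e_a)\ge e^{(1-\sigma)t}$. By (12), $1+2\kappa\ge\int_0^\infty e^{-\sigma t}dt$. This proves necessity and the stated inequality.

Conversely, let $\sigma>0$. By the minimum principle, ${\rm Re}\,G_a\ge\sigma$ in the closed right half-plane and at infinity. For ${\rm Re}\,z<\sigma$, the function $1/(z-G_a)$ is therefore stable and proper. So the spectrum of $\nu_a$ in the complexification of $\mathcal M$ lies in ${\rm Re}\,z\ge\sigma$. The spectral mapping theorem and the spectral radius formula give $\|\exp(-t\nu_a)\|\le Be^{-\sigma t/2}$ for some $B$ and all $a$ and $t\ge0$. Thus $\psi(r)\le B^pe^{(1-\sigma/2)|r|}$, and $\kappa<\infty$ by (12). ∎

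**Remark 3.** We can write $G_a(s)=1+\int_0^\infty(1-e^{-st})(-f_a(t))\,dt$. The condition $f_a\le0$ therefore says that $G_a$ is a *Bernstein function* [17]. At the other extreme, one strictly proper $G_a$ is enough to make $\kappa$ infinite, however high its bandwidth.

### B. Stability of the Equilibrium

**Theorem 4.** Let $\kappa<\infty$. Suppose that (15) holds and $u_{\rm ref}>\tau+(1/\sigma-1)\Delta$. Both hold if $u_{\rm ref}>\tau+2\kappa\Delta$. Then, for each constant admissible $P$, the equilibrium $u^P$ is locally exponentially stable. Moreover, $u(t)\to u^P$ under every admissible load that equals $P$ after some finite time.

**Proof.** Put $m=u_{\rm ref}-\tau>0$, $\phi=u^P-u^*\succ0$ and $D={\rm diag}\{P/(u^*u^P)\}$. Subtracting the two equilibrium equations gives

$$(W+Y-D)\phi\succeq mW\mathbf 1. \tag{17}$$

On $\mathcal S$ we have $\phi_j\le m+\Delta$. Hence $H=\sigma W+Y-D$ satisfies

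$$H\phi\succeq\big(\sigma m-(1-\sigma)\Delta\big)W\mathbf 1.$$

The scalar factor is positive, so $H>0$ by Lemma 1.

An eigenvalue $s$ of the linearization with ${\rm Re}\,s\ge0$ would make

$$Cs+Y+WG(s)-{\rm diag}\{P/(u^P)^2\} \tag{18}$$

singular, where $WG(s)$ has diagonal entries $G_{a(j)}(s)/k_j$ on $\mathcal S$. The Hermitian part of (18) is at least $H$, so there is no such eigenvalue.

For convergence, let $w=u^P-u$ and $x^P=u_{\rm ref}\mathbf 1-u^P$. Then

$$C\dot w+Yw+W(\nu*w)={\rm diag}\{P/(u\,u^P)\}\,w+\varrho,$$

$$\varrho(t)=\big(P(t)-P\big)/u+W\big(\mathbf 1-\nu([0,t])\big)x^P.$$

By Theorem 2, $u\succeq u^*$. So the diagonal matrix is at most $D$, and $\varrho\in L^2$. Causality and Parseval's identity give $\int_0^Tw_j(\nu_{a(j)}*w_j)\ge\sigma\int_0^Tw_j^2$. Multiplying by $w^T$ and integrating, we obtain

$$\int_0^Tw^THw\,dt\le\tfrac12w(0)^TCw(0)+\int_0^Tw^T\varrho\,dt\qquad\text{for all }T.$$

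Hence $w\in L^2$. The differential equation then gives $\dot w\in L^2$, and so $w\to0$. ∎

**Corollary 1.** Existence of a rated equilibrium excludes collapse in every network if and only if every $G_a$ is a Bernstein function. For such converters, $u_{\rm ref}>\tau$ also gives the conclusions of Theorem 4.

**Proof.** Combine Proposition 1 with Theorems 2–4. ∎

### C. Virtual Inductance and Stabilization

**Corollary 2.** Use the controller of [1], that is, (2) with $\beta=0$. For every $c\ge b>0$ and $M>1$, there is a path network with $C_jk_j=c$ that has both of these properties at $u_{\rm ref}=M\tau$:

1) $u^P$ is locally exponentially stable for every constant admissible $P$;
2) some admissible load causes collapse.

**Proof.** Here $\sigma=0$, so $\kappa=\infty$, and every $c>0$ is stabilizing. Take the network of Theorem 2, part 3), in which $C=cW$.

By (17) and Lemma 1, $J=W+Y-{\rm diag}\{P/(u^P)^2\}>0$. The matrix (18) equals $J+\chi(s)W$, where $\chi(s)=cs+(1+bs)^{-1}-1$. It can be singular only if $\chi(s)$ is real and negative. For ${\rm Re}\,s\ge0$, the quantity ${\rm Im}\,\chi(s)=(c-b|1+bs|^{-2})\,{\rm Im}\,s$ vanishes only at real $s$. There $\chi(s)=s\,(c-b/(1+bs))\ge0$. ∎

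This does not contradict [1], whose stability result is local. That controller can also be certified when the conductance of the adjacent cables is known.

**Proposition 2.** Use (2) with $\beta=0$. If

$$b\Big(1+\sqrt{1+k_jY_{jj}}\Big)^2\le C_jk_j\qquad\text{for all }j\in\mathcal S, \tag{19}$$

then no admissible load causes collapse at any $u_{\rm ref}\ge\tau$.

**Proof.** Write $Cs+Y+WG(s)=E(s)-A$, where $E$ is the diagonal part and $A\succeq0$. At a source bus, with $c=C_jk_j$ and $g=k_jY_{jj}$,

$$\frac1{E_{jj}(s)}=\frac{k_j(1+bs)}{(cs+g)(1+bs)+1}.$$

Condition (19) reads $c-bg\ge2\sqrt{bc}$. The denominator is positive at $s=0$. At $s=-(c+bg)/(2bc)>-1/b$ it equals $1-(c-bg)^2/(4bc)\le0$. So it has real negative roots $-s_1,-s_2$ with $bs_1<1$, and $1/E_{jj}$ is a positive multiple of

$$\frac1{s+s_2}\Big(b+\frac{1-bs_1}{s+s_1}\Big).$$

Its impulse response is nonnegative. The same is clear at the other buses.

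The series $\sum_{n\ge0}(E^{-1}A)^nE^{-1}$ converges at $s=0$, because $W+Y$ is a nonsingular M-matrix. Hence $h$ is nonnegative and integrable. So $Z^-=0$, and the proof of Theorem 2, part 1), applies with $0$ in place of $\kappa$. ∎

The next corollary removes the dependence on the cables.

**Corollary 3.**

1) For the controller (2), $\kappa=0$ if $\beta\ge1$. If $0<\beta<1$, then, independently of $b$,

$$\frac1\beta-1\le\kappa=\frac1{\sqrt{\beta(1-\beta)}}\int_0^\infty z\,J_1^+(z)\,K_1\Big(z\sqrt{\tfrac{\beta}{1-\beta}}\Big)dz. \tag{20}$$

Here $J_1^+$ is the positive part of the Bessel function $J_1$, and $K_1$ is the modified Bessel function of the second kind.

2) Let $\beta=0$, and connect a series damper $R_d,C_d$ across a converter with droop gain $k$. The resulting type is a Bernstein function if and only if $R_d^2C_d/k\le b\le R_dC_d$.

**Proof.** For (3), $f(t)=(1-\beta)b^{-1}e^{-t/b}$, which settles $\beta\ge1$. For $0<\beta<1$, scale time so that $b=1$, and put $\rho=(1-\beta)r$. Expanding $\hat q_r=e^\rho e^{-\rho/(1+s)}$ gives

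$$q_r=e^\rho\Big(\delta-e^{-t}\sqrt{\rho/t}\;J_1(2\sqrt{\rho t})\,dt\Big),\qquad \psi(r)=e^\rho\int_0^\infty e^{-z^2/(4\rho)}J_1^+(z)\,dz.$$

Thus $\psi$ is increasing. The equality in (20) follows from (13) and

$$\int_0^\infty e^{-\lambda^2\rho-z^2/(4\rho)}d\rho=\frac z\lambda K_1(\lambda z),\qquad\lambda^2=\frac\beta{1-\beta}.$$

The atom of $q_r$ has mass $e^\rho$, so $\psi(r)\ge e^\rho-1$. This gives the inequality.

In 2), $G(s)=(1+bs)^{-1}+kC_ds/(1+R_dC_ds)$, and

$$f(t)=\frac1be^{-t/b}-\frac k{R_d^2C_d}e^{-t/(R_dC_d)}.$$

This is nonpositive for all $t\ge0$ exactly under the stated condition. ∎

The design procedure of [1] can now be given a large-signal guarantee.

**Step 1.** Choose converter types with $\sigma>0$, and evaluate or bound $\kappa$. No network data are needed.

**Step 2.** Find a rated equilibrium by any static method. Raise the reference by $\kappa$ times the largest converter droop at that equilibrium.

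## VI. CASE STUDY

We apply the results to Case 1 of [1], which has four converters and six loads. The numbers below come from our formulas and the rounded data of [1]; no simulation is used.

The droop gains are $1\,\Omega$ and the source capacitors are $2,2,2,2.5$ mF. The four source cables have resistances $1,0.2,1,0.5\ \Omega$. The ratings are $1,1,1,0.5,0.5,0.5$ kW. We give the load buses arbitrary positive capacitances.

At the reference $89.64$ V, the rated equilibrium in [1] has voltages $43.57$, $56.59$, $47.24$ and $52.05$ V at the far ends of the source cables. The converter droops are therefore $23.04$, $27.54$, $21.20$ and $25.06$ V. Table I lists four designs for which no admissible load causes collapse.

TABLE I. Designs Certified Against All Admissible Loads

| Case | Converters | Justification | Sufficient $u_{\rm ref}$ |
|---|---|---|---|
| 1 | $\beta=1$, any $b$ | $\kappa=0$ | 89.64 V |
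| 2 | $\beta=0$, $b=1$ ms, $R_d=0.5\,\Omega$, $C_d=3$ mF | $\kappa=0$ | 89.64 V |
| 3 | $\beta=0.9$, any $b$ | $1/9\le\kappa\le1/8$ | 93.1 V |
| 4 | $\beta=0$, $b\le0.168$ ms | Proposition 2 | 89.64 V |

The necessary condition in [1] gives $\tau\ge89.28$ V. So Cases 1, 2 and 4 are certified within 0.5% of the reference below which no rated equilibrium exists. Cases 1–3 hold for all values of the bus capacitors.

## VII. CONCLUSIONS

For resistive DC microgrids with bus capacitors and linear converters, the worst-case gap between having an equilibrium and surviving all load variations is given exactly by the index $\kappa$. The gap vanishes precisely for Bernstein admittances, and it is finite precisely when the passivity index is positive. Virtual inductance can make the operating point locally stable while giving no network-independent protection against collapse. Capacitor-current feedback or a passive damper restores the full static limit. Cable inductance, converter saturation and constant power generation are outside these results.

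## APPENDIX A. PROOF OF THEOREM 1

The upper bound adapts two classical ideas: subordination of a Markov process [17], and the level-crossing estimate for an increasing process with bounded potential [18]. Here the subordinating measures $q_r$ are signed.

**Proof of 1).** Let $X_t$ be the Markov chain on the buses with generator $Q=-C^{-1}Y$. Define a continuous nondecreasing process $R_t\in[0,\infty)^p$ by $R_0=0$ and

$$\dot R_t=\frac{\mathbf e_{a(j)}}{k_jC_j}\ \text{ while }X_t=j\in\mathcal S,\qquad\dot R_t=0\ \text{ while }X_t\notin\mathcal S.$$

The transfer matrix of (4) is $\hat h(s)=(s-Q+C^{-1}WG(s))^{-1}C^{-1}$. For large real $s$, Lemma 3 and (10) give

$$\hat h_{jk}(s)=\frac1{C_k}\,\mathbb E_j\int_0^\infty1_{\{X_t=k\}}\,e^{-|R_t|}\,e^{-st}\,\hat q_{R_t}(s)\,dt. \tag{21}$$

The matrix $Q-C^{-1}W$ is Hurwitz, so Lemma 3 also gives

$$v_j:=(Z_0I)_j=\mathbb E_j\int_0^\infty e^{-|R_t|}\,\frac{I_{X_t}}{C_{X_t}}\,dt. \tag{22}$$

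In (21), $e^{-st}\hat q_{R_t}(s)$ is the transform of $q_{R_t}$ delayed by $t$. Replacing $q_{R_t}$ by $q_{R_t}^\pm$ defines nonnegative measures $\pi_{jk}^\pm$. Their transforms are finite for large $s$, because $e^{-|R_t|}\|q_{R_t}\|\le e^{Bt}$ for a constant $B$. By uniqueness of the Laplace transform, $h_{jk}\,dt=\pi_{jk}^+-\pi_{jk}^-$. Consequently

$$(Z^-I)_j\le\sum_k\|\pi_{jk}^-\|I_k=\mathbb E_j\int_0^\infty e^{-|R_t|}\,\psi(R_t)\,\frac{I_{X_t}}{C_{X_t}}\,dt. \tag{23}$$

Fix $\eta>0$, and define the stopping times

$$T_l=\inf\{t:\psi(R_t)>l\eta\},\qquad l\ge1.$$

If $T_l<\infty$, then $\psi(R_{T_l})=l\eta$ by continuity. Also $X_{T_l}\in\mathcal S$, since otherwise $R$ would stay constant for a positive time after $T_l$. Hence $v_{X_{T_l}}\le\Delta(I)$.

We have $\psi(R_t)\le\eta+\eta\sum_l1_{\{T_l\le t\}}$. By the strong Markov property and (22), the right side of (23) is therefore at most

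$$\eta v_j+\eta\,\mathbb E_j\sum_{l:\,T_l<\infty}e^{-|R_{T_l}|}\,v_{X_{T_l}}\le\eta v_j+\Delta(I)\,\mathbb E_j\sum_{l:\,T_l<\infty}\eta\,e^{-|R_{T_l}|}.$$

On a sample path with $T_n<\infty$, put $r^l=R_{T_l}$ for $l\le n$, and $|r^{n+1}|=\infty$. Summation by parts gives

$$\sum_{l=1}^n\eta\,e^{-|r^l|}=\sum_{l=1}^n\Big(e^{-|r^l|}-e^{-|r^{l+1}|}\Big)\psi(r^l)\le\kappa.$$

Letting $\eta\to0$ bounds the right side of (23) by $\kappa\Delta(I)$, which proves (14).

Taking $I=\mathbf 1$ shows that every $\pi_{jk}^-$ is finite. Since $q_r$ has mass one, $\|\pi_{jk}^+\|=(Z_0)_{jk}+\|\pi_{jk}^-\|$ is finite too. So $h$ is integrable. ∎

**Proof of 2).** Choose a sequence $r^1\preceq\dots\preceq r^n$ whose sum in (11) exceeds $\mu$. By rounding up to a fine grid and deleting terms that contribute nothing, we may assume that the $r^l$ are rational, distinct and nonzero. Let $g>\bar\nu:=\max_a\|\nu_a\|$ be a common multiple of their denominators. Put $N_l=g|r^l|$ for $l\le n$, $N_{n+1}=\infty$ and $N=N_n+1$.

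*The network.* Take a path with buses $1,\dots,N$. Assign types so that exactly $gr_a^l$ of the first $N_l$ buses have type $a$, and give bus $N$ type 1. For $\epsilon>0$, set $k_j=\epsilon^j$ and $C_j=c/k_j$. Give cable $(j,j+1)$ the conductance $g/k_j$. With $\iota_j=k_ji_j$, equation (4) becomes

$$\big(cs+G_{a(j)}(s)\big)x_j+g(x_j-x_{j+1})+\epsilon g(x_j-x_{j-1})=\iota_j, \tag{24}$$

where the terms for missing neighbors are omitted.

The state matrix of (24) is affine in $\epsilon$. At $\epsilon=0$ it is block triangular. It is Hurwitz there, because $g>\bar\nu$ and $c$ is stabilizing. So it is Hurwitz for small $\epsilon$, and the impulse responses from $\iota$ to $x$ converge in $L^1$ as $\epsilon\to0$. It is thus enough to prove the strict inequality for (24) at $\epsilon=0$, with current bounds $\bar\iota_j=k_jI_j$ that do not depend on $\epsilon$.

*The static sag.* Let $\lambda=g/(g+1)$. Choose

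$$\bar\iota_{N_l}=(g+1)\big(1-\lambda^{N_{l+1}-N_l}\big),\qquad l=1,\dots,n,$$

and $\bar\iota_j=0$ elsewhere. The static sag satisfies $v_N=0$ and $v_j=\lambda v_{j+1}+\bar\iota_j/(g+1)$. Hence $v_{N_l}=1$ for each $l\le n$, and $\max_jv_j=1$.

*The undershoot.* The transfer function from $\iota_{N_l}$ to $x_1$ is $\hat\pi_{l,g}/g$, where

$$\hat\pi_{l,g}(s)=\prod_a\Big(1+\frac{cs+G_a(s)}g\Big)^{-gr_a^l}\longrightarrow e^{-|r^l|}\,e^{-c|r^l|s}\,\hat q_{r^l}(s)\qquad(g\to\infty).$$

The function $F=g/(g+cs)$ is the transform of a probability measure, and $g/(g+cs+G_a)=F/(1+FG_a/g)$. A Neumann series therefore gives $\|\pi_{l,g}\|\le(1-\bar\nu/g)^{-N_l}$, which is bounded as $g\to\infty$.

The factor $e^{-c|r^l|s}$ is a delay and does not change negative mass. So Lemma 4 yields

$$\liminf_{g\to\infty}\sum_{l=1}^n\frac{\bar\iota_{N_l}}g\|\pi_{l,g}^-\|\ge\sum_{l=1}^n\Big(1-e^{|r^l|-|r^{l+1}|}\Big)e^{-|r^l|}\psi(r^l)>\mu.$$

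The sum on the left is the limit of $(Z^-I)_1$ as $\epsilon\to0$, while $\Delta(I)\to1$. Choose $g$ large, and then $\epsilon$ small. ∎

## APPENDIX B. PROOF OF THEOREM 2, PARTS 2) AND 3)

We prescribe load currents $i_j(t)$ and then define $P_j(t)=i_j(t)u_j(t)$. By uniqueness of solutions, the trajectory obtained is that of (4)–(5) as long as the voltages are positive. We must check that $P(t)\preceq\bar P$.

**Proof of 2).** Take a path and a vector $I$ from Theorem 1, part 2). Scale $I$ so that $v=Z_0I$ has $\max_jv_j=1$. We will attach to bus 1 a small load that is at its own static limit.

*Step 1: a sag below the static level.* Let $i^\circ(t)$ be $\theta$ times the input (9) for bus 1, and let $x^\circ$ be its response. For large $T$ and for $\theta<1$ close to one, $x_1^\circ(T)>v_1+\mu$. Hence there are $\eta>0$ and $T_1\in(0,T)$ with $x_1^\circ\ge v_1+\mu+\eta$ on $[T_1,T]$.

Fix $\gamma\in(0,1/2)$ so small that $u^\circ=(1+\mu\gamma)\mathbf 1-\gamma x^\circ$ satisfies

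$$0<u_j^\circ(t)<\min\{2,(1-\gamma)/\theta\}\qquad\text{for all }j\text{ and }0\le t\le T. \tag{25}$$

With $\alpha=1-\gamma v_1$, we have $u_1^\circ\le\alpha-\gamma\eta$ on $[T_1,T]$.

*Step 2: ratings for which $\tau=1$.* Attach a new load bus $0$ to bus 1 through a conductance $\varepsilon$. Give it the capacitance $\varepsilon\vartheta$, where $\vartheta=\gamma\eta(T-T_1)/5$.

For $z\in[\alpha/4,3\alpha/4]$, let $u^*$ be the steady voltage vector at reference 1, with currents $\gamma I$ on the original path and $\varepsilon z$ at bus 0. Define $\bar P$ as the product of these currents with $u^*$. Uniformly in $z$,

$$u_j^*=1-\gamma v_j+O(\varepsilon)\quad(j\ge1),\qquad u_0^*=\alpha-z+O(\varepsilon).$$

Let $J=W+Y-{\rm diag}\{\bar P/(u^*)^2\}$ for the enlarged network. As $\varepsilon\to0$, its block on the original path tends to a symmetric irreducible Z-matrix that maps $v\succ0$ to $I\,(1-2\gamma v)/(1-\gamma v)$. This vector is nonnegative and nonzero, so the limit block is positive definite by Lemma 1. The Schur complement at bus 0 is

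$$\varepsilon\Big(1-\frac z{\alpha-z}+O(\varepsilon)\Big).$$

For small $\varepsilon$, it vanishes at some $z=\alpha/2+O(\varepsilon)$. Fix this $z$. Then $J$ is positive semidefinite and singular, so it has a null vector $\phi\succ0$.

Any rated equilibrium $u$ at a reference $U$ satisfies

$$J(u-u^*)+\frac{\bar P\,(u-u^*)^2}{u\,(u^*)^2}=(U-1)W\mathbf 1.$$

Multiplying by $\phi^T$ gives $U\ge1$. If $U=1$, then $u=u^*$ at the loaded buses, and hence everywhere by (6). So $\tau=1$, and $u^*$ is the only rated equilibrium there. As $\varepsilon\to0$, we have $\Delta\to\gamma$ and $\bar P_0/\varepsilon\to\alpha^2/4$.

*Step 3: collapse.* Set $u_{\rm ref}=1+\mu\Delta$. Apply the currents $\gamma i^\circ(t)$ on the original path. At bus 0, apply no load before $T_1$ and the power $\bar P_0$ afterwards. Consider the part of $[0,T]$ before $u_0$ reaches zero.

While $0<u_1<2$, we also have $u_0<2$, so the new cable carries a current of at most $2\varepsilon$. The voltages on the original path then differ from $u^\circ$ by $O(\varepsilon)$. By continuity, for small $\varepsilon$ they stay within the bounds (25) throughout, with a slack independent of $\varepsilon$. Therefore

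$$P_j(t)\le\gamma\theta I_ju_j(t)\le\gamma I_ju_j^*=\bar P_j\qquad(j\ge1),$$

and the load is admissible.

From time $T_1$ on, for small $\varepsilon$,

$$\vartheta\dot u_0=u_1-u_0-\frac{\bar P_0}{\varepsilon u_0}\le u_1-2\sqrt{\bar P_0/\varepsilon}\le-\frac{\gamma\eta}2.$$

So $\dot u_0\le-2.5/(T-T_1)$. Since $u_0(T_1)<2$, the voltage $u_0$ reaches zero before time $T$. ∎

**Proof of 3).** By Theorem 1, part 2), there are a path of the required form and $I\succeq0$ such that $v=Z_0I$ has $\max_jv_j=1$ and

$$A:=\max_j(Z^+I)_j\ge24M^2.$$

Set $\bar P=(I/2)(\mathbf 1-v/2)\succeq I/4$. Then $\mathbf 1-v/2$ is a rated equilibrium at reference 1. Hence $\tau\le1$ and $u_{\rm ref}=M\tau\le M$.

Apply $2M/A$ times the input (9) for a bus that attains $A$. For large $T$, the linear response has a sag greater than $M$ at that bus at time $T$. So there is a first time at which some voltage reaches zero.

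Until that time, (8) and $Z^-\preceq Z^+$ give $u\preceq3M\mathbf 1$. Thus

$$P(t)\preceq\frac{6M^2}A\,I\preceq\frac I4\preceq\bar P,$$

and the load is admissible. ∎
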